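\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\kl}[2]{\mathsf{D}(#1\,\|\,#2)}

\begin{document}

\title{A Short Proof of a $\sqrt{n\log n}$ Lower Bound on the Support Size of
Capacity-Achieving Inputs for the Binomial Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the binomial channel with $n$ trials and unconstrained input in
$[0,1]$. Baniasadi, Favano, Barletta, and Dytso proved that its
capacity-achieving input has at least order $\sqrt{n\log\log n}$ mass points.
We give a short elementary proof of their theorem, including its explicit
constants. The proof yields more: for every $n\ge1$, the number of mass points
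is at least $\frac18\sqrt{n\log^+(n/40000)}$.

There are three steps. First, the relative entropy from a binomial distribution
to the Beta-binomial distribution with parameters $(1/2,1/2)$ equals a constant
plus explicit boundary terms. Second, Jensen's inequality bounds the optimal
output pointwise by the maximized likelihood. These two facts place the optimal
output within $200/\sqrt n$ of the Beta-binomial distribution in $\chi^2$
divergence. Third, the binomial theorem expresses this divergence through the
mean of a power of a cosine, which shows that it is at least $e^{-32K^2/n}$ for
any input with $K\le n/8$ mass points.
\end{abstract}

\section{Introduction}

The binomial channel with $n\ge1$ trials maps an input $x\in[0,1]$ to an output
with distribution
\begin{equation}
P_x(y):=P_{Y|X}(y|x)=\binom ny x^y(1-x)^{n-y},\qquad y\in\{0,\dots,n\}.
\end{equation}
Its capacity is
\begin{equation}\label{eq:capacity}
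C(n)=\max_{P_X:\,X\in[0,1]}I(X;Y).
\end{equation}
We write $P_{X^\ast}$ for a maximizer and $P_{Y^\ast}$ for the corresponding
output distribution.

This channel models particle-intensity communication \cite{Farsad}. Its capacity
is also the minimax redundancy of the class of Bernoulli sources
\cite{Komninakis}, which Xie and Barron \cite{XieBarron} determined up to a
vanishing term.

Less is known about the maximizer. A convexity argument \cite{Witsenhausen}
produces one with at most $n+1$ mass points. Zieder et al.\ \cite{Zieder} showed
that the maximizer is unique and that its number of mass points lies between
$e^{C(n)}=\Theta(\sqrt n)$ and $2+\lfloor n/2\rfloor$. Baniasadi et al.\
\cite[Thm.~4]{Baniasadi} then proved that, for every $n\ge1$,
\begin{equation}\label{eq:known}
|\supp(P_{X^\ast})|\ge\max\left\{2,\;e^{C(n)},\;
\frac18\sqrt{n\log^+\!\left(\frac{\log\frac{n\pi}{2e}}{3268}\right)}\right\}.
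\end{equation}
The longer treatment \cite{Favano} obtains the same order by the same method,
and we know of no other proof.

The plan of \cite{Baniasadi} goes back to Wang, Barletta, and Dytso \cite{Wang},
who combined it with the moment method of \cite{MaWuYang} for the
amplitude-constrained Gaussian channel. One shows that $P_{Y^\ast}$ is close to a
reference distribution, and then that a mixture with few components cannot be
that close. In \cite{Baniasadi}, the first half uses the Xie--Barron redundancy
bound, separate estimates of two entropies, and a partition of $[0,1]$ into
order $\sqrt n$ cells. The second half uses orthogonal polynomials and the
Eckart--Young--Mirsky theorem.

We keep this plan and the same reference distribution, but need none of these
tools. Apart from calculus, Jensen's inequality, and the KKT condition, our proof
of \eqref{eq:known} uses only the standard bounds
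\begin{equation}\label{eq:standard}
4^{-n}\binom{2n}{n}\le\frac1{\sqrt{\pi n}},\qquad
n!\le e\sqrt n\,(n/e)^n,\qquad n\ge1.
\end{equation}

\subsection{Main Contributions and Outline}

Our main result, Theorem~\ref{thm:support}, implies \eqref{eq:known} for every
$n$ and raises its order to $\sqrt{n\log n}$. It rests on three short arguments.

First, Section~\ref{sec:prelim} computes the relative entropy from $P_x$ to the
reference output by comparing second derivatives; see Lemma~\ref{lem:flat}. The
result exceeds a constant by at most $P_x(0)+P_x(n)$. We average this excess over
$X^\ast$. In contrast, the Xie--Barron bound modifies the reference to control
the worst $x$, and this is the source of the error of order $1/\log n$ in
\cite{Baniasadi}.

Second, one application of Jensen's inequality to the KKT condition gives
$P_{Y^\ast}(y)\le2e^{-C(n)}P_{y/n}(y)$; see Lemma~\ref{lem:envelope}. This
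controls both the averaged excess and the ratio of $P_{Y^\ast}$ to the reference.
The outcome is a $\chi^2$ bound of order $n^{-1/2}$, stated in
Section~\ref{sec:main} as Theorem~\ref{thm:output}.

Third, Section~\ref{sec:approx} derives the Fourier expansion of the $\chi^2$
divergence directly from the binomial theorem and bounds it from below with the
Fej\'er kernel; see Theorem~\ref{thm:approx}.

The remaining proofs are in Section~\ref{sec:proofs}, and
Section~\ref{sec:conclusion} discusses what is left open.

\subsection{Notation}

Logarithms are natural, $\log^+u=\log\max\{1,u\}$, $0^0=1$, $0\log0=0$, and
$e^{-\infty}=0$. We write $\E_x$ for expectation under $Y\sim P_x$, and
$\kl PQ$ and $\chi^2(P\|Q)$ for relative entropy and $\chi^2$ divergence. The
binary relative entropy is
$d(z\|x)=z\log\frac zx+(1-z)\log\frac{1-z}{1-x}\in[0,\infty]$, so that
$\kl{P_z}{P_x}=n\,d(z\|x)$. The second difference of a sequence $f$ is
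$\nabla^2f(y)=f(y+1)-2f(y)+f(y-1)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{KKT Conditions}

The support of $P_{X^\ast}$ is finite \cite{Zieder}; if it were not, the lower
bounds on its size would hold trivially. Denote the mass points by
$x_1,\dots,x_K$ and their probabilities by $p_1,\dots,p_K>0$. We need only the
equality part of the KKT conditions \cite[Thm.~4.5.1]{Gallager}:
\begin{equation}\label{eq:kkt}
\kl{P_{x_j}}{P_{Y^\ast}}=C(n),\qquad j=1,\dots,K.
\end{equation}
Indeed, the derivative of the mutual information in $p_j$ is
$\kl{P_{x_j}}{P_{Y^\ast}}-1$. At an interior maximum over the simplex these
derivatives coincide, and the $p_j$-weighted average of the relative entropies
is $C(n)$.

\subsection{The Reference Output}

Let $Y_r$ be the output for the input $X_r\sim\mathrm{Beta}(1/2,1/2)$, and put
\begin{equation}
b_y=\prod_{k=1}^y\left(k-\tfrac12\right)=\frac{\Gamma(y+\frac12)}{\sqrt\pi},
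\qquad a_y=\frac{b_y}{y!}=4^{-y}\binom{2y}{y}.
\end{equation}
The Beta integral gives the first expression below, and the other two follow by
rearranging factorials:
\begin{equation}\label{eq:ref}
P_{Y_r}(y)=\binom ny\frac{b_yb_{n-y}}{n!}=a_ya_{n-y}
=a_n\binom ny^2\Big/\binom{2n}{2y}.
\end{equation}

\subsection{Relative Entropy to the Reference Output}

It is classical that $\kl{P_x}{P_{Y_r}}$ is nearly constant for $x$ away from
the endpoints; see \cite{XieBarron}. The next lemma identifies the deviation on
all of $[0,1]$.

\begin{lemma}\label{lem:flat}
For every $n\ge1$ there are a constant $c_n$ and functions $s$ and $t$ with
$0\le s(x)\le(1-x)^n$ and $0\le t(y)\le\frac1{6(y+1)}$ such that
\begin{equation}\label{eq:flat}
\kl{P_x}{P_{Y_r}}=c_n+s(x)+s(1-x)-\E_x[t(Y)+t(n-Y)],\qquad x\in[0,1].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\eta_k=\log\frac{k+1/2}{k-1/2}-\frac1k$ for $k\ge1$, and define
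\begin{equation}\label{eq:st}
s(x)=\int_x^1\Big(1-\frac xv\Big)\,n(1-v)^{n-1}\,dv,\qquad
t(y)=\sum_{k>y}(k-y)\,\eta_k .
\end{equation}
The bounds on $s$ hold because $0\le1-x/v\le1$. The power series of the logarithm
gives
\[
0\le k\eta_k=\sum_{j\ge1}\frac{(2k)^{-2j}}{2j+1}\le\frac1{3(4k^2-1)}
=\frac16\Big(\frac1{2k-1}-\frac1{2k+1}\Big),
\]
and summing over $k>y$ gives the bounds on $t$. These two functions are chosen so
that $s''(x)=\frac nx(1-x)^{n-1}$ on $(0,1)$ and $\nabla^2t(y)=\eta_y$ for
$y\ge1$.

The sequence $f(y)=\log b_y-t(y)$ therefore satisfies $\nabla^2f(y)=1/y$.
Differentiating the Bernstein polynomial $\E_x[f(Y)]$ twice, we get
\begin{align}
\frac{d^2}{dx^2}\E_x[f(Y)]
&=n(n-1)\sum_{y=1}^{n-1}\binom{n-2}{y-1}x^{y-1}(1-x)^{n-1-y}\,\nabla^2f(y)
\nonumber\\
&=\frac nx\sum_{y=1}^{n-1}\binom{n-1}{y}x^y(1-x)^{n-1-y}
=\frac nx-s''(x).
\end{align}
Hence $nx\log x-\E_x[f(Y)]-s(x)$, which is continuous on $[0,1]$, is an affine
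function $\alpha+\beta x$. Equivalently,
\begin{equation}
g(x):=nx\log x-\E_x[\log b_Y]=\alpha+\beta x+s(x)-\E_x[t(Y)].
\end{equation}
By the first expression in \eqref{eq:ref},
$\kl{P_x}{P_{Y_r}}=\log n!+g(x)+g(1-x)$. This is \eqref{eq:flat} with
$c_n=\log n!+2\alpha+\beta$.
\end{IEEEproof}

Up to an affine term, $f(y)$ equals $y\sum_{k\le y}1/k$. Essentially the same
sequence underlies the digamma distribution that Cheraghchi \cite{Cheraghchi} and
Cheraghchi and Ribeiro \cite{CheraghchiRibeiro} use to compute relative entropies
exactly for the Poisson channel.

\section{Main Results}\label{sec:main}

\subsection{A Lower Bound on the Capacity}

Averaging Lemma~\ref{lem:flat} over $X_r$ gives the following bound.

\begin{prop}\label{prop:capacity}
For every $n\ge1$, with $c_n$ as in Lemma~\ref{lem:flat},
\begin{equation}\label{eq:caplb}
C(n)\ge c_n-\tfrac23a_{n+1}\ge\log\frac{\sqrt n}2 .
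\end{equation}
\end{prop}
\begin{IEEEproof}
See Section~\ref{sec:proof-capacity}.
\end{IEEEproof}

\subsection{The Optimal Output Distribution}

Averaging the same lemma over $X^\ast$ shows that the optimal output is close to
the reference.

\begin{theorem}\label{thm:output}
For every $n\ge1$, we have $P_{Y^\ast}(y)\le11\,P_{Y_r}(y)$ for all
$y\in\{0,\dots,n\}$, and
\begin{equation}\label{eq:close}
\kl{P_{Y^\ast}}{P_{Y_r}}\le\frac9{\sqrt n},\qquad
\chi^2(P_{Y^\ast}\|P_{Y_r})\le\frac{200}{\sqrt n}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof-output}.
\end{IEEEproof}

\subsection{The Support Size}

\begin{theorem}\label{thm:support}
For every $n\ge1$, the capacity-achieving input in \eqref{eq:capacity} satisfies
\begin{equation}\label{eq:support}
|\supp(P_{X^\ast})|\ge\max\left\{2,\;e^{C(n)},\;
\frac18\sqrt{n\log^+\!\left(\frac n{40000}\right)}\right\}.
\end{equation}
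In particular, \eqref{eq:known} holds for every $n\ge1$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof-support}.
\end{IEEEproof}

Two remarks are in order.
\begin{itemize}
\item The first two terms in \eqref{eq:support} are those of \cite{Zieder}. We
have not tuned the constants in the third, and it is the largest of the three
only for very large $n$.
\item The proof also gives $C(n)=\frac12\log\frac{n\pi}{2e}+O(n^{-1/2})$, which
sharpens the $O(1/\log n)$ error in \cite{Baniasadi}. To see this, note that
$C(n)=c_n+O(n^{-1/2})$ by \eqref{eq:caplb} and \eqref{eq:golden} below. Setting
$x=0$ in \eqref{eq:flat} gives $c_n=-\log a_n-1+t(0)+t(n)$. By Stirling's
formula, $-\log a_n=\frac12\log(\pi n)+O(1/n)$ and
\[
t(0)=\lim_{m\to\infty}\big[m\log(m+\tfrac12)-\log b_m-m\big]
=\tfrac12(1-\log2).
\]
This expansion is not used in the rest of the paper.
\end{itemize}

\section{Approximation by Finite Binomial Mixtures}\label{sec:approx}

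The next theorem plays the role of \cite[Thm.~5]{Baniasadi}. The expansion
\eqref{eq:fourier} is equivalent to the Parseval identity obtained there from
orthogonal polynomials. The use of the Fej\'er kernel to detect atoms is
classical; see \cite[Prop.~2]{BarlettaDytso} for a recent version applied to
Gaussian mixtures.

\begin{theorem}\label{thm:approx}
If an input $X\in[0,1]$ has $K\le n/8$ mass points and $Y$ is its output, then
\begin{equation}
\chi^2(P_Y\|P_{Y_r})\ge e^{-32K^2/n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\Theta=\varepsilon\arccos\sqrt X$, where $\varepsilon$ is a fair sign
independent of $X$. Take an independent copy $(X',\varepsilon',\Theta')$ and set
$\Delta=\Theta-\Theta'$. Then
\[
\cos\Delta=\sqrt{XX'}+\varepsilon\varepsilon'\sqrt{(1-X)(1-X')}.
\]
Raise this to the power $2n$ and take expectations. The odd terms vanish, and the
last expression in \eqref{eq:ref} gives
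\begin{equation}\label{eq:cos}
\E[\cos^{2n}\Delta]
=\sum_{y=0}^n\binom{2n}{2y}\big(\E[X^y(1-X)^{n-y}]\big)^2
=a_n\sum_{y=0}^n\frac{P_Y(y)^2}{P_{Y_r}(y)}
=a_n\big(1+\chi^2(P_Y\|P_{Y_r})\big).
\end{equation}
Expanding $\cos^{2n}\Delta=4^{-n}(e^{i\Delta}+e^{-i\Delta})^{2n}$ instead, we
obtain
\begin{equation}\label{eq:fourier}
\chi^2(P_Y\|P_{Y_r})=\sum_{0<|k|\le n}\lambda_k\phi_k,\qquad
\lambda_k=\frac{\binom{2n}{n+k}}{\binom{2n}{n}},\qquad
\phi_k=\E[e^{2ik\Delta}]=\big|\E[e^{2ik\Theta}]\big|^2\ge0.
\end{equation}

Since $\Theta$ takes at most $2K$ values, $\mathbb P[\Delta=0]\ge1/(2K)$ by
Cauchy--Schwarz. For $L=4K\le n/2$ it follows that
\begin{equation}
\sum_{|k|<L}\phi_k\ge\sum_{|k|<L}\Big(1-\frac{|k|}L\Big)\phi_k
=\frac1L\,\E\Bigg[\bigg|\sum_{j=0}^{L-1}e^{2ij\Delta}\bigg|^2\Bigg]
\ge L\,\mathbb P[\Delta=0]\ge2.
\end{equation}
As $\phi_0=1$, the terms with $0<|k|<L$ sum to at least $1$. The weights
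$\lambda_k$ decrease in $|k|$, so \eqref{eq:fourier} yields
\begin{equation}
\chi^2(P_Y\|P_{Y_r})\ge\lambda_L=\prod_{j=1}^L\Big(1-\frac L{n+j}\Big)
\ge\Big(1-\frac Ln\Big)^L\ge e^{-2L^2/n}=e^{-32K^2/n},
\end{equation}
where we used $1-u\ge e^{-2u}$ for $0\le u\le1/2$.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:capacity}}\label{sec:proof-capacity}

We have $a_y/(y+1)=2(a_y-a_{y+1})$. Also, $\sum_{y=0}^ma_ya_{m-y}=1$ for every
$m\ge1$, because by \eqref{eq:ref} this is the total mass of a distribution.
Hence
\begin{equation}
\E\Big[\frac1{Y_r+1}\Big]=2\sum_{y=0}^n(a_y-a_{y+1})a_{n-y}
=2\big(1-(1-a_{n+1})\big)=2a_{n+1}.
\end{equation}
Average \eqref{eq:flat} over $X_r$, drop the terms $s\ge0$, and use that $Y_r$
and $n-Y_r$ have the same distribution. This gives
\[
C(n)\ge I(X_r;Y_r)\ge c_n-2\,\E[t(Y_r)]\ge c_n-\tfrac23a_{n+1}.
\]
At $x=0$, \eqref{eq:flat} gives $-\log a_n\le c_n+1$. Since
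$a_{n+1}\le a_2=3/8$, the first bound in \eqref{eq:standard} yields
\[
c_n-\tfrac23a_{n+1}\ge\tfrac12\log(\pi n)-\tfrac54\ge\log\frac{\sqrt n}2,
\]
where the last step is $e^{5/2}<4\pi$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:output}}\label{sec:proof-output}

The following lemma replaces the partition argument of
\cite[Lems.~2 and~3]{Baniasadi}, which also starts from the KKT equality and
convexity. A Gaussian counterpart is the bound on the optimal output density in
\cite[Prop.~1]{Wang}.

\begin{lemma}\label{lem:envelope}
For every $n\ge1$ and $y\in\{0,\dots,n\}$,
\begin{equation}\label{eq:envelope}
P_{Y^\ast}(y)\le2e^{-C(n)}P_{y/n}(y).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $S(z)=\sum_jp_je^{-n\,d(z\|x_j)}$. For $z=y/n$ we have
$P_x(y)=P_z(y)e^{-n\,d(z\|x)}$, and so $P_{Y^\ast}(y)=P_z(y)S(z)$. It suffices to
show that $S\le2e^{-C(n)}$ on $[0,1]$.

First let $w$ be a mass point. The map $(v_j)\mapsto\log\sum_jp_je^{v_j}$ is
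convex, so \eqref{eq:kkt} and Jensen's inequality give
\begin{equation}
-C(n)=\E_w\bigg[\log\sum_jp_j\frac{P_{x_j}(Y)}{P_w(Y)}\bigg]
\ge\log\sum_jp_j\exp\E_w\bigg[\log\frac{P_{x_j}(Y)}{P_w(Y)}\bigg]
=\log S(w).
\end{equation}
(Terms with $d(w\|x_j)=\infty$ are discarded before Jensen's inequality is
applied; they contribute nothing to $S(w)$.)

Now take any $z\in[0,1]$. If there are mass points in $[0,z]$, let $w$ be the
largest. For $x_j\le w\le z$ we have $d(z\|x_j)\ge d(w\|x_j)$, so these points
contribute at most $S(w)\le e^{-C(n)}$ to $S(z)$. The mass points in $(z,1]$ are
handled in the same way, using the smallest of them.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:output}]
Concavity gives $\log(k-\frac12)\ge\int_{k-1}^k\log v\,dv$, and hence
$b_y\ge(y/e)^y$. With \eqref{eq:ref} and \eqref{eq:standard}, this yields a form
of the Krichevsky--Trofimov bound \cite{KT}:
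\begin{equation}
\frac{P_{y/n}(y)}{P_{Y_r}(y)}
=\frac{n!}{n^n}\cdot\frac{y^y(n-y)^{n-y}}{b_yb_{n-y}}
\le\frac{n!\,e^n}{n^n}\le e\sqrt n .
\end{equation}
By Lemma~\ref{lem:envelope} and Proposition~\ref{prop:capacity},
$P_{Y^\ast}(y)\le\frac4{\sqrt n}P_{y/n}(y)$. Therefore
$P_{Y^\ast}(y)\le\frac4{\sqrt n}$ and $P_{Y^\ast}(y)/P_{Y_r}(y)\le4e<11$ for all
$y$.

Next, average \eqref{eq:flat} over $X^\ast$. Since $t\ge0$ and
$s(x)+s(1-x)\le P_x(0)+P_x(n)$,
\begin{equation}\label{eq:golden}
C(n)+\kl{P_{Y^\ast}}{P_{Y_r}}=\sum_jp_j\,\kl{P_{x_j}}{P_{Y_r}}
\le c_n+P_{Y^\ast}(0)+P_{Y^\ast}(n)\le c_n+\frac8{\sqrt n}.
\end{equation}
Subtracting $C(n)\ge c_n-\frac23a_{n+1}\ge c_n-1/\sqrt n$ proves the first bound
in \eqref{eq:close}.

Finally, $u\log u-u+1\ge(u-1)^2/22$ on $[0,11]$, because the left side and its
derivative vanish at $u=1$ and its second derivative is $1/u\ge1/11$. Take
$u=P_{Y^\ast}(y)/P_{Y_r}(y)$ and average over $y\sim P_{Y_r}$ to get
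\[
\chi^2(P_{Y^\ast}\|P_{Y_r})\le22\,\kl{P_{Y^\ast}}{P_{Y_r}}\le\frac{200}{\sqrt n}.
\]
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:support}}\label{sec:proof-support}

Let $K=|\supp(P_{X^\ast})|$. The uniform input on $\{0,1\}$ shows that
$C(n)\ge\log2$, while $C(n)\le H(X^\ast)\le\log K$. Thus $K\ge e^{C(n)}\ge2$.

If $K>n/8$, the third bound in \eqref{eq:support} follows from
$\log^+(n/40000)\le n$. Otherwise, Theorems~\ref{thm:output}
and~\ref{thm:approx} give
\begin{equation}
e^{-32K^2/n}\le\chi^2(P_{Y^\ast}\|P_{Y_r})\le\frac{200}{\sqrt n},
\end{equation}
that is, $K^2\ge\frac n{64}\log\frac n{40000}$. This proves \eqref{eq:support}.

To deduce \eqref{eq:known}, put $\ell=\log\frac{n\pi}{2e}$. The third term in
\eqref{eq:known} is zero unless $\ell>3268$. In that case
$n>e^\ell>\ell^2/2>1634\,\ell$, so $n/40000>\ell/3268$, and the third term in
\eqref{eq:support} is the larger one. \hfill\IEEEQED

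\section{Conclusion}\label{sec:conclusion}

An exact formula for the relative entropy to the Beta-binomial distribution, a
pointwise bound on the optimal output, and a cosine identity suffice to prove
\eqref{eq:known} and to improve its order to $\sqrt{n\log n}$.

We do not expect this order to be sharp. The heuristic scaling law of Abbott and
Machta \cite{AbbottMachta} predicts a support size equal in order to the $4/3$
power of the Fisher length, which here is $n^{2/3}$. For the Gaussian channel,
Firdaus, Barletta, and Dytso \cite{Firdaus} proved the corresponding lower bound
by showing that the optimal output is exponentially flat away from the boundary.
It would be interesting to obtain such a local estimate for the binomial channel,
and to improve the upper bound of order $n/2$.

\end{document}
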